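# Totally Δ-modular IPs with one extra row are as hard as circuit satisfiability with Δ inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kober gave a polynomial-time algorithm for integer programs (IPs) with subdeterminants at most $\Delta$ and at most two non-zeros per row outside $k$ extra rows and columns, for fixed $\Delta$ and $k$. We show that a single extra row makes these IPs as hard as satisfiability of Boolean circuits with $\Delta$ inputs. Hence, unless $\mathrm{FPT}=\mathrm{W[P]}$, the dependence on $\Delta$ cannot be made (effectively) subexponential. For partially ordered knapsack with a fixed number of budgets, the bound is tight and the assumption is necessary. For Kober's whole class, we give an algorithm with running time $(n\Delta)^{O(k\Delta+\log^2\Delta)}$ times a polynomial. It rests on an elementary $n^{O(q^2)}$-time algorithm for the weighted stable set problem in graphs with at most $q$ disjoint odd cycles.

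## 1 Introduction

We consider integer programs
$$\min\{c^\intercal x: Mx\le b,\ x\in\mathbb Z^n\}\tag{IP}$$
with integer data of encoding length $L$. The matrix $M$ is *totally $\Delta$-modular* if no square submatrix has a determinant larger than $\Delta$ in absolute value. It is conjectured that (IP) is polynomial-time solvable for every fixed $\Delta$. This is classical for totally unimodular (TU) matrices, and Artmann, Weismantel & Zenklusen [3] proved it for $\Delta=2$. Kober [17] studied the following two problems.

**Problem 1.** Given $\Delta\ge2$ and $k\ge0$, solve (IP) for a totally $\Delta$-modular matrix $M=\left[\begin{smallmatrix}A&B\\W&D\end{smallmatrix}\right]$, where $A$ has at most two non-zeros per row, $W$ has at most $k$ rows, and $B$ has at most $k$ columns.

**Problem 2 (partially ordered knapsack).** Given a partial order on $n$ elements, integer profits $p$, integer weights $W_1,\dots,W_k$ and budgets $b_1,\dots,b_k$, find a down-closed set (an *ideal*) $I$ of maximum profit with $W_i(I)\le b_i$ for all $i$.

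The parameter of Problem 2 is the least integer $\delta\ge1$ such that $|W_i(S)|\le\delta$ for all $i$ and all sets $S$ that are connected in the Hasse diagram.

**Theorem 1 (Kober [17]).** *Problem 1 is solvable in strongly polynomial time for fixed $\Delta$ and $k$. For fixed $k$, Problem 2 is fixed-parameter tractable in $\delta$.*

The case $k=0$ of Problem 1 is due to Fiorini, Joret, Weltge & Yuditsky [10]. Their exponent comes from the graph minor structure theorem, and Kober's dynamic program adds an exponent of order $(k\Delta)^2$. We ask the following question.

*How small can the dependence on $\Delta$ and $\delta$ in Theorem 1 be made?*

### 1.1 Contribution

Our main result is a reduction in which each unit of the parameter encodes one input bit per extra row.

**Theorem 2.** *Fix $k\ge1$. Given a Boolean circuit with $k\delta$ inputs, one can compute in polynomial time $(\delta+1)^k$ instances of Problem 2, each with a threshold, such that the circuit is satisfiable if and only if one of the instances reaches its threshold. Moreover:*

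1. *Each $W_i$ is a $0/1$-vector with $\delta$ ones.*
2. *For $k=1$, the constraint matrices are totally $\delta$-modular. Deleting one row leaves a TU matrix with at most two non-zeros per row.*
3. *If the circuit is a CNF formula, the profits are polynomially bounded in its size.*

Throughout, $o(\cdot)$ is meant in the effective sense, see Section 2.

**Corollary 3.** *Consider Problem 1 with one extra row, no extra columns, binary variables and a TU matrix $A$. Unless $\mathrm{FPT}=\mathrm{W[P]}$,*

1. *it has no algorithm with running time $2^{o(\Delta)}L^{O(1)}$, and*
2. *it has no polynomial-time algorithm for $\Delta\le\iota(n)\log n$, for any computable, non-decreasing and unbounded function $\iota$.*

*Unless $\mathrm{FPT}=\mathrm{W[1]}$, both statements hold even if the objective is encoded in unary.*

We complement these bounds by algorithms. All constants hidden in the next theorem are absolute.

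**Theorem 4.**

1. *Problem 1 can be solved in time $(n\Delta)^{O(k\Delta+\log^2\Delta)}L^{O(1)}$. For binary variables, it can be solved in time $2^{O(k\Delta)}(n\Delta)^{O(k+\log^2\Delta)}L^{O(1)}$.*
2. *Problem 2 can be solved in time $2^{O(k\delta)}(n\delta)^{O(k)}L^{O(1)}$. For non-negative weights, the first factor can be replaced by $2^{k\delta}$.*

So for fixed $k\ge1$, the exponent in Corollary 3(1) is optimal for all of Problem 1, up to a factor $O(\log(n\Delta))$. With one budget, Problem 2 is polynomial-time solvable for $\delta=O(\log n)$, and the instances behind Corollary 3(2) show that this is the limit. For Problem 2, the complexity assumptions cannot be weakened.

**Corollary 5.** *Fix $k\ge1$.*

1. *Problem 2 can be solved in time $2^{o(\delta)}L^{O(1)}$ if and only if $\mathrm{FPT}=\mathrm{W[P]}$.*
2. *For non-negative weights, it can be solved in time $(2-\varepsilon)^{k\delta}L^{O(1)}$ for some $\varepsilon>0$ if and only if satisfiability of circuits with $N$ inputs can be decided in time $(2-\varepsilon')^NL^{O(1)}$ for some $\varepsilon'>0$.*

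To prove Theorem 4(1), we replace the main algorithm of [10] by one that uses neither graph minors nor surfaces. Let $\mathrm{ocp}(G)$ denote the maximum number of vertex-disjoint odd cycles in $G$.

**Theorem 6.** *Given $q\ge1$ and a vertex-weighted graph $G$ on $n$ vertices with $\mathrm{ocp}(G)\le q$, a maximum weight stable set can be found in time $n^{O(q^2)}L^{O(1)}$.*

Finally, fixed-parameter tractability is lost in a strong sense if only the maximal subdeterminants are bounded.

**Theorem 7.** *Given a partial order, profits $p$, a set of elements $R$, a prime $\Delta$ and integers $K,\theta$, it is $\mathrm{W[P]}$-complete with parameter $\Delta$ to decide whether some ideal $I$ has $|I\cap R|\equiv K\pmod\Delta$ and $p(I)\ge\theta$. Consequently, (IP) is $\mathrm{W[P]}$-hard with parameter $\Delta$ if $M$ has full column rank and all its $n\times n$ subdeterminants lie in $\{0,\pm\Delta\}$. This holds even if deleting two rows leaves a TU matrix with at most two non-zeros per row.*

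### 1.2 Background and related work

Johnson & Niemi [15] proved Problem 2 strongly NP-hard by a reduction from Clique. By padding, this gives NP-hardness of Problem 1 for $\Delta=n^\varepsilon$. The same construction readily gives W[1]-hardness in the setting of Theorem 7, so the new part of that theorem is completeness for W[P]. For IPs with few constraints, Cherniavskii et al. [6] give conditional lower bounds that are polynomial in $\Delta$. We are not aware of earlier hardness results for totally $\Delta$-modular IPs with $\Delta$ close to $\log n$.

Exponential lower bounds were traditionally derived from the Exponential Time Hypothesis, which was reported to be false in October 2026, see [18, 20]. The assumptions used here are not known to be affected. Deriving such bounds from parameterized assumptions goes back to Abrahamson, Downey & Fellows [1] and Cai & Juedes [5]; see also Molter [20].

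Our reduction combines three known ideas:

- Polynomials with non-negative non-linear coefficients can be maximized as ideals [23, 25].
- Exponential weights force a cut problem to evaluate a circuit [13].
- Negations can be simulated on inputs of fixed Hamming weight [4].

For stable sets, the algorithm of [10] has been extended to tree-decompositions [7, 19], and the underlying surface case has been generalized in [11]. We know of no earlier explicit exponent in terms of $\mathrm{ocp}(G)$. We use the slack-edge formulation of Conforti et al. [8]. Our rounding uses random combinations of distance functions, a familiar device in metric embeddings, see Rao [24]. Our treatment of the extra rows refines Kober's.

### 1.3 Overview

Section 2 collects definitions. In Section 3 we encode circuits in partial orders, and in Section 4 we derive the lower bounds. Section 5 contains two structural results and the proof of Theorem 6. The dynamic program in Section 6 yields Theorem 4 and Corollary 5. Section 7 lists open questions.

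## 2 Preliminaries

Logarithms are binary, and we assume $n\ge2$. We write $h(N)=o(N)$ if there is a computable function $T$ with $h(N)\le N/j$ for all $j\ge1$ and $N\ge T(j)$. We may take $h$ to be non-decreasing.

We refer to Flum & Grohe [12] for the following facts. Clique is W[1]-complete. Deciding whether a circuit accepts an input with exactly $K$ ones is W[P]-complete with parameter $K$. A problem lies in W[P] if it can be decided in polynomial time with $O(K\log L)$ nondeterministic bits, where $K$ is its parameter.

**Theorem 8 (Abrahamson, Downey & Fellows [1]; see [12]).** *$\mathrm{FPT}=\mathrm{W[P]}$ if and only if satisfiability of circuits with $N$ inputs can be decided in time $2^{o(N)}L^{O(1)}$.*

A $\{0,\pm1\}$-matrix $A$ with two non-zeros per row defines a graph $G$, with one vertex per column and one edge per row. For Problem 2, $G$ is the Hasse diagram. Following [17], a vertex is a *terminal* if its column in $W$ is non-zero, and $R$ denotes the set of terminals. A tree in $G$ is *$r$-decorated* if at least $r$ of its leaves are terminals.

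The *torso* is the simple graph on $R$ in which two terminals are adjacent if $G$ has a path between them without inner terminals. Every component of $G$ that contains a terminal corresponds to one component of the torso.

## 3 Reduction

Without budgets, a best ideal can be found by a minimum cut computation [23]. We show that fixing the number of chosen terminals suffices to simulate an arbitrary circuit.

**Lemma 9.** *Let $\Gamma$ be a circuit whose inputs $[N]$ are partitioned into blocks $B_1,\dots,B_k$, and let $K_1,\dots,K_k$ be integers with $0\le K_a\le|B_a|$. In polynomial time, one can compute a partial order with integer profits $p$, minimal elements $x_1,\dots,x_N$, and an integer $\theta\ge1$ with the following property.*

*Let $x\in\{0,1\}^N$ have exactly $K_a$ ones in $B_a$ for every $a$. Then $\Gamma(x)=1$ if and only if some ideal of profit at least $\theta$ meets $\{x_1,\dots,x_N\}$ in the set given by $x$.*

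*If $\Gamma$ is a CNF formula, the profits are polynomially bounded.*

*Proof.* Call a multilinear polynomial $F$ in binary variables *positive* if it has no constant term and its monomials of degree at least two have non-negative coefficients. Such an $F$ defines a partial order. Each variable is a minimal element, and each non-linear monomial is an element above its variables. The profits are the coefficients. For any choice of minimal elements, the best ideal has profit equal to the value of $F$.

It therefore suffices to find a positive polynomial in $x$ and auxiliary variables whose maximum over the latter is at least $\theta$ exactly when $\Gamma(x)=1$. Fix $x$ as in the statement.

*Inputs.* For $i\in B_a$, introduce a variable $z_i$ and the positive polynomial
$$Q_i:=x_i+z_i\Big(1-2K_a+2\sum_{j\in B_a\setminus\{i\}}x_j\Big).$$
The inner sum equals $K_a-x_i$, so $Q_i=x_i+z_i-2x_iz_i$. Hence $Q_i=1$ if $z_i=1-x_i$, and $Q_i=0$ otherwise.

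*Gates.* We may assume that $\Gamma$ consists of binary NAND gates $g_1,\dots,g_s$ in topological order, with output $g_s$. Every wire $u$ is represented by a pair of variables $(u^0,u^1)$. For input $i$ this pair is $(z_i,x_i)$, and every gate gets two new variables. If $u$ carries the value $\gamma$ on input $x$, we call the pair *correct* when $u^\gamma=1$ and $u^{1-\gamma}=0$.

For a gate $g$ with incoming wires $u$ and $v$, let
$$Q_g:=2\,(u^0v^0+u^0v^1+u^1v^0)\,g^1+2\,u^1v^1g^0-g^0-g^1,$$
reduced to a multilinear polynomial if $u=v$. This polynomial is positive, and $Q_g\le6$ always holds. If the pairs of $u$ and $v$ are correct and $g$ carries $\gamma$, then $Q_g=g^\gamma-g^{1-\gamma}$. In this case $Q_g=1$ if the pair of $g$ is correct, and $Q_g\le0$ otherwise. Define
$$F:=6^s\sum_{i=1}^NQ_i+\sum_{j=1}^s6^{s-j}Q_{g_j}+g_s^1,\qquad \tau:=6^sN+\sum_{j=1}^s6^{s-j}.$$

If all pairs are correct, then $F=\tau+\Gamma(x)$. Otherwise, let $j:=0$ if some input pair is incorrect, and else let $g_j$ be the first gate with an incorrect pair. The error loses at least $6^{s-j}$ compared to $\tau$, and each later gate gains at most five times its coefficient. Thus
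$$F\le\tau-6^{s-j}+5\sum_{j'>j}6^{s-j'}+1=\tau.$$
So $\theta:=\tau+1$ has the required property.

*CNF formulas.* Let $\Gamma$ have $m\ge1$ clauses and $\Lambda$ literal occurrences. Represent the two literals of variable $i$ by $x_i$ and $z_i$. For a clause $l_1\vee\dots\vee l_t$, take the polynomial $\sum_{j\le t}l_j\prod_{i<j}\bar l_i$. It is always at most $t$. If all input pairs are correct, it equals the truth value of the clause.

Let $F$ be the sum of these polynomials and $\Lambda\sum_iQ_i$. If some input pair is incorrect, then $F\le\Lambda N$. Otherwise $F-\Lambda N$ is the number of satisfied clauses. So we can take $\theta:=\Lambda N+m$. ∎

## 4 Subdeterminants

We now impose the cardinality conditions of Lemma 9 by extra rows. Put $\Omega:=\sum_v|p(v)|$, so that every ideal has profit at most $\Omega$.

*Proof of Theorem 2.* Split the inputs into $k$ blocks of size $\delta$, and let $W_a$ be the indicator vector of the elements $x_i$ with $i\in B_a$. For every $(K_1,\dots,K_k)\in\{0,\dots,\delta\}^k$, apply Lemma 9 and put $K:=\sum_aK_a$. Use the budgets $K_a$, add $\Omega$ to the profit of every $x_i$, and use the threshold $\theta+\Omega K$.

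A feasible ideal that does not exhaust all budgets has profit at most $\Omega+\Omega(K-1)<\theta+\Omega K$. So by Lemma 9, the threshold is reached if and only if $\Gamma$ accepts an input with $K_a$ ones in each block $B_a$. This proves the equivalence, together with (1) and (3).

The precedence constraints and the bounds $0\le x\le1$ form a TU matrix with at most two non-zeros per row. For $k=1$, expand a square submatrix that contains the extra row along that row. This gives at most $\delta$ non-zero terms, each of absolute value one. Hence (2) holds. ∎

*Proof of Corollary 3.* Take an instance of size $s\ge2$ that asks whether a circuit accepts an input with exactly $K\le s$ ones. Name the positions of the ones in binary. This gives, in polynomial time, an equivalent circuit with $N:=K\lceil\log s\rceil\le2K\log s$ inputs.

For Clique, the same encoding gives a CNF formula. It has one clause for each invalid name, and one for each way in which two of the $K$ names denote equal or non-adjacent vertices.

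In both cases, Theorem 2 with $k=1$ yields $N+1$ instances of Problem 1 with $\Delta=N$. For Clique, their objectives are polynomially bounded. We show that either type of algorithm solves the original instance in fixed-parameter time.

(1) Suppose that the running time is $2^{h(\Delta)}L^{O(1)}$ with $h(\Delta)=o(\Delta)$. If $N<T(2K)$, try all $2^N$ inputs. Otherwise $2^{h(N)}\le2^{N/(2K)}\le s$, and we run the algorithm.

(2) Add isolated elements of profit and weight zero until $n\ge s$ and $\iota(n)\ge2K$. Their number is at most $s$ plus a computable function of $K$. Now $\Delta\le\iota(n)\log n$, and we run the algorithm. ∎

*Proof of Theorem 7.* For hardness, let $\Gamma$ be a circuit with $N$ inputs and let $1\le K\le N$. Choose a prime $\Delta$ with $K<\Delta\le2K$. Apply Lemma 9 with a single block, and let $R:=\{x_1,\dots,x_N\}$. Subtract $\Omega$ from the profit of every element of $R$, and use the threshold $\theta-\Omega K$.

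The congruence forces $|I\cap R|\ge K$. If $|I\cap R|>K$, the profit is at most $-\Omega K$, which is below the threshold. So the threshold is reached if and only if $\Gamma$ accepts an input with $K$ ones.

For membership, we use a theorem of Nägele, Sudakov & Zenklusen [21] on minimizing a submodular function over a lattice subject to $|I\cap R|\equiv K$ modulo a prime power $\Delta$. If this problem is feasible, then one can prescribe at most $\Delta-1$ elements to be in $I$ and at most $\Delta-1$ elements to be outside, such that the inclusion-wise minimal minimizer under these prescriptions, ignoring the congruence, is an optimal solution. We guess these elements with $O(\Delta\log L)$ bits and compute a minimum cut.

Finally, write the congruence as $\sum_{v\in R}x_v-\Delta t=K$ with a new integer variable $t$. This takes two opposite rows. The other rows form a TU matrix that contains the bounds on $x$ and does not involve $t$. A non-singular maximal square submatrix contains exactly one of the two new rows. Expanding along the column of $t$ shows that its determinant is $\pm\Delta$. ∎

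## 5 Structure

We turn to the upper bounds. They need one result on terminals and one on odd cycles.

### 5.1 Terminals

**Lemma 10 (Kober [17, Sections 4–6]).** *Let $k\ge1$. If $A$ is a $\{0,\pm1\}$-matrix with two non-zeros per row, $W$ has $k$ rows, and $\left[\begin{smallmatrix}A\\W\end{smallmatrix}\right]$ is totally $\Delta$-modular, then $G$ has no $(2k\Delta+1)$-decorated tree.*

Likewise, an instance of Problem 2 has no $(2k\delta+1)$-decorated tree. Indeed, in such a tree some $W_i$ is non-zero on more than $2\delta$ leaves. Deleting either the positive or the negative ones gives two connected sets whose weights differ by more than $2\delta$.

Kober derives a tree-decomposition with $O(r^2)$ terminals per bag from the absence of $r$-decorated trees. Passing to the torso gives a linear bound. The second half of the proof is a standard exchange argument for spanning trees with many leaves, compare [16] and [17, Section 5].

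**Lemma 11.** *Let $r\ge3$. If $G$ has no $r$-decorated tree, then every component of the torso has fewer than $10r$ vertices of degree at least three.*

*Proof.* Let $H$ be a component of the torso with at least two vertices. Let $T$ be a spanning tree of $H$ with the maximum number $\ell$ of leaves.

Suppose that $\ell\ge r$. For each edge of $T$, choose a corresponding path in $G$ without inner terminals. Let $S$ consist of the non-leaves of $T$ and the inner vertices of these paths. Then $G[S]$ is connected, and every leaf of $T$ lies outside $S$ and has a neighbor in $S$. This gives an $r$-decorated tree. Hence $\ell<r$.

Call a vertex *special* if its degree in $T$ is not two. There are at most $2\ell-2$ special vertices, and they cut $T$ into at most $2\ell-3$ paths. So at most $(2\ell-2)+4(2\ell-3)<10r$ vertices are within $T$-distance two of a special vertex.

Let $u$ be any other vertex, and suppose that $uv\in E(H)\setminus E(T)$. Let $u,a,b$ be the first three vertices on the path from $u$ to $v$ in $T$. All three have degree two in $T$.

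- If $v=b$, replace $ua$ by $uv$. This creates the leaf $a$ and destroys no leaf.
- Otherwise, replace $ab$ by $uv$. This creates the leaves $a$ and $b$ and destroys at most one leaf.

Both cases contradict the choice of $T$. So $u$ has degree two in $H$. ∎

### 5.2 Odd cycles

The plan is to find an odd cycle on which an optimal stable set is determined by $O(q)$ edges. We first bound the integrality gap of the odd cycle relaxation.

Given lengths $y\in\mathbb R^E_{\ge0}$, call $f:V\to\mathbb R$ *admissible* if $|f(u)+f(v)|\le y(uv)$ for all edges $uv$.

**Lemma 12.** *Let $\mathrm{ocp}(G)\le q$, and let every odd cycle have length at least one. There are at most $4q+1$ admissible functions such that every vertex $v$ satisfies $|f(v)|\ge1/8$ for one of them.*

*Proof.* We use induction on $q$. If $G$ is bipartite, take the function that is $1/8$ on one side and $-1/8$ on the other. Otherwise, let $C$ be a shortest odd cycle and let $\ell\ge1$ be its length. Write $\mathrm{dist}$ for the distance in $G$ with respect to $y$.

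*Vertices near $C$.* Cut $C$ into four arcs of length $\ell/4$, and choose one vertex from each arc that contains a vertex. Fix a chosen vertex $a$. For $j\in\{0,1\}$, let $d_j(v)$ be the minimum of $\ell$ and the lengths of all walks from $a$ to $v$ whose number of edges has parity $j$. Put
$$f_a:=\tfrac12(d_1-d_0).$$
For an edge $uv$ we have $|d_j(u)-d_{1-j}(v)|\le y(uv)$, so $f_a$ is admissible.

An odd closed walk contains an odd cycle, so $d_0(v)+d_1(v)\ge\ell$. Therefore
$$|f_a(v)|\ge\ell/2-\min\{d_0(v),d_1(v)\}\ge\ell/2-\mathrm{dist}(a,v).$$
If $\mathrm{dist}(v,C)<1/8$, then some chosen $a$ satisfies $|f_a(v)|\ge\ell/2-\ell/4-1/8\ge1/8$.

*Vertices far from $C$.* Since $\mathrm{ocp}(G-V(C))\le q-1$, induction gives at most $4q-3$ functions on $G-V(C)$. Let $\rho(v):=\min\{1/8,\mathrm{dist}(v,C)\}$. Replace each of these functions $f$ by
$$f'(v):=\max\{-\rho(v),\min\{\rho(v),f(v)\}\},$$
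and put $f':=0$ on $C$.

The map $(\alpha,\rho)\mapsto\max\{-\rho,\min\{\rho,\alpha\}\}$ is odd in $\alpha$ and $1$-Lipschitz in the maximum norm. So every edge $uv$ of $G-V(C)$ satisfies
$$|f'(u)+f'(v)|\le\max\{|f(u)+f(v)|,\,|\rho(u)-\rho(v)|\}\le y(uv).$$
For an edge $uv$ with $u$ on $C$, we have $f'(u)=0$ and $|f'(v)|\le\rho(v)\le y(uv)$. Hence $f'$ is admissible.

If $\mathrm{dist}(v,C)\ge1/8$ and $|f(v)|\ge1/8$, then $|f'(v)|=1/8$. So the functions $f_a$ and $f'$ together cover all vertices. ∎

For $x\in\mathbb R^V$, define $y_x(uv):=1-x_u-x_v$. An edge is *slack* for a stable set if neither of its ends is in the set. If $x$ is the incidence vector of a stable set, then $y_x$ is the incidence vector of its slack edges. Put $\kappa:=8(4q+1)$.

**Lemma 13.** *Let $\mathrm{ocp}(G)\le q$. Let $x\in\mathbb R^V$ satisfy $y_x\ge0$ and $y_x(C)\ge1$ for all odd cycles $C$. There is a random stable set for which each edge $e$ is slack with probability at most $\kappa\,y_x(e)$.*

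*Proof.* Apply Lemma 12 to $y:=y_x$ to obtain $f_1,\dots,f_t$. Let $\xi_1,\dots,\xi_t$ be independent and uniform on $[-1,1]$, and define
$$h(v):=x_v-\frac12+\frac1t\sum_{i=1}^t\xi_if_i(v).$$
By admissibility, $-2y(uv)\le h(u)+h(v)\le0$ for every edge $uv$. Hence $\{v:h(v)>0\}$ is stable.

If $uv$ is slack for this set, then $h(u)\in[-2y(uv),0]$. Choose $i$ with $|f_i(u)|\ge1/8$, and condition on all $\xi_j$ with $j\ne i$. Then $h(u)$ is uniform on an interval of length at least $1/(4t)$. So $uv$ is slack with probability at most $8t\,y(uv)\le\kappa\,y(uv)$. ∎

*Proof of Theorem 6.* Let $w$ be the weights. By the theorem of Nemhauser & Trotter [22], we can pass in polynomial time to an induced subgraph on which $\frac12\mathbf 1$ maximizes $w^\intercal x$ subject to $y_x\ge0$ and $0\le x\le1$. Linear programming duality then gives $c\in\mathbb Q^E_{\ge0}$ with $w(v)=\sum_{e\ni v}c(e)$ for all $v$. Thus $w^\intercal x=c(E)-c^\intercal y_x$, and we have to minimize the cost $c^\intercal y_x$ of the slack edges, as in [8].

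Let $x^*$ be the incidence vector of an optimal stable set, and let
$$\gamma:=\min\{c^\intercal y_x:\ x\in\mathbb R^V,\ y_x\ge0,\ y_x(C)\ge1\text{ for all odd cycles }C\}.$$
Lemma 13 gives $c^\intercal y_{x^*}\le\kappa\gamma$.

Suppose first that $\gamma=0$, which includes the case that $G$ is bipartite. Then we need a stable set that covers all edges of positive cost, and one exists. Finding it is a 2-SAT problem.

Now let $\gamma>0$. The odd cycle constraints can be separated by shortest path computations. So the ellipsoid method finds an optimal dual solution with at most $n$ non-zero multipliers in polynomial time [14]. That is, we obtain $\lambda,\mu\ge0$ such that
$$c^\intercal y_x-\gamma=\sum_C\lambda_C\,(y_x(C)-1)+\mu^\intercal y_x\qquad\text{for all }x\in\mathbb R^V.$$
Taking $x=\frac12\mathbf 1$ gives $\sum_C\lambda_C=\gamma$. Taking $x=x^*$ now gives
$$\sum_C\lambda_C\,y_{x^*}(C)\le c^\intercal y_{x^*}\le\kappa\sum_C\lambda_C.$$
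Hence some cycle $C$ with $\lambda_C>0$ has at most $\kappa$ slack edges for $x^*$.

These edges determine $x^*$ on $C$. There is at least one of them because $C$ is odd, their ends have value zero, and the values alternate along all other edges of $C$.

We enumerate the at most $n(n+1)^\kappa$ choices of $C$ and its slack edges. For each consistent choice, we delete $C$ and the neighbors of the selected vertices, and recurse. We return the best stable set found. Each level decreases the odd cycle packing number, so the recursion has depth at most $q$. It therefore has $n^{O(q^2)}$ nodes, each of which takes polynomial time. ∎

## 6 Dynamic Program

Consider the problem
$$\min\{c^\intercal x:\ Ax\le b,\ Wx\le d,\ \ell\le x\le u,\ x\in\mathbb Z^n\}.\tag{$*$}$$
Here $A$ is a $\{0,\pm1\}$-matrix with two non-zeros per row, and $W$ has $k$ rows with entries at most $\Delta$ in absolute value. The bounds allow at most $U\ge2$ values per variable. After a translation, these values lie in $\{0,\dots,U-1\}$.

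A *base problem* is the restriction of $(*)$ to an induced subgraph of $G-R$, with arbitrary bounds and without the extra rows. For a component $G'$ of $G$ and a vector $d'$, let $\mathrm{OPT}(G',d')$ be the minimum cost of an assignment on $G'$ that satisfies the rows of $A$ and the bounds, and contributes exactly $d'$ to $Wx$.

**Proposition 14.** *Let $X\subseteq R$ be such that deleting $X$ from the torso leaves maximum degree at most two. Each of the following tasks takes $(nU\Delta)^{O(k+1)}$ polynomial-time steps and base problems.*

1. *Given a component $G'$ and values for the variables in $X\cap V(G')$, compute $\mathrm{OPT}(G',d')$ subject to these values, for all $d'$.*
2. *Given all values $\mathrm{OPT}(G',d')$ with corresponding assignments, solve $(*)$.*

*Proof.* Any partial sum of $Wx$ takes one of at most $(2nU\Delta+1)^k$ values. So for (2), we can add the components one by one and record the best cost for each partial sum.

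For (1), let $H$ be the torso of $G'$ with $X$ deleted. It is a disjoint union of paths and cycles. The terminals adjacent to a component $Z$ of $G'-R$ are pairwise adjacent in the torso. So those outside $X$ form a clique of $H$, which has at most three vertices. For each of the at most $U^3$ assignments to this clique, one base problem gives the best cost on $Z$, or shows that there is no feasible extension.

The remaining costs and constraints also depend only on cliques of $H$. Thus we have to minimize a sum of tabulated functions on cliques of $H$, for each value of $Wx$.

We scan the paths and cycles of $H$ one after another, each in its natural order. A state consists of the partial sum of $Wx$ and the values of the first and the most recent vertex of the current path or cycle. When the last vertex of a clique is assigned, its other vertices are among these two. So each function can be evaluated at that moment. ∎

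We also need the following results.

**Theorem 15 (Cook, Gerards, Schrijver & Tardos [9]).** *If $M$ is totally $\Delta$-modular, (IP) is feasible, and $\bar x$ is optimal for its linear relaxation, then (IP) has an optimal solution $z$ with $\|z-\bar x\|_\infty\le n\Delta$.*

**Lemma 16 (Fiorini et al. [10, Section 3]).** *Let $A$ be totally $\Delta$-modular with at most two non-zeros per row.*

1. *One can efficiently find a set $J$ of at most $\log\Delta$ columns such that every row has all entries in $\{0,\pm1\}$ or a non-zero entry in $J$.*
2. *If all entries of $A$ are in $\{0,\pm1\}$, then an IP with matrix $A$ and finite variable bounds reduces in polynomial time to one weighted stable set problem. Its graph has $n^{O(1)}$ vertices and odd cycle packing number at most $\log\Delta$.*

*Proof of Theorem 4.* (1) Solve the linear relaxation. If it is infeasible, we stop. If it is unbounded, it remains to decide feasibility, and we put $c:=0$. By Theorem 15, we may then restrict each variable to $U:=2n\Delta+1$ values. For binary variables, take $U:=2$.

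Enumerate the at most $U^{k+\log\Delta}$ assignments to the extra columns and to the set $J$ of Lemma 16. Rows of $A$ with one remaining non-zero become bounds, and rows with none are checked directly. Each assignment leaves a problem $(*)$ whose matrix is a submatrix of $M$.

Let $X$ be the set of vertices of degree at least three in the torso. By Lemmas 10 and 11, each component of $G$ contains $O(k\Delta)$ vertices of $X$. For each component, enumerate the $U^{O(k\Delta)}$ assignments to them and apply Proposition 14(1). Then combine the components by Proposition 14(2).

By Lemma 16 and Theorem 6, a base problem takes time $n^{O(\log^2\Delta)}L^{O(1)}$. The total time is
$$U^{O(k\Delta+\log\Delta)}\,(nU\Delta)^{O(k+1)}\,n^{O(\log^2\Delta)}\,L^{O(1)},$$
which gives both bounds.

(2) Problem 2 has the form $(*)$ with $U=2$ and $\Delta=\delta$, and its base problems are minimum cut problems. By Lemma 11 and the remark after Lemma 10, the same set $X$ has $O(k\delta)$ vertices in each component. If the weights are non-negative, each component has at most $k\delta$ terminals, and we take $X:=R$ instead. ∎

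*Proof of Corollary 5.* By Theorem 2, an algorithm for Problem 2 as in (1) or (2) decides satisfiability of circuits with $N$ inputs in time $2^{o(N)}L^{O(1)}$ or $(2-\varepsilon)^NL^{O(1)}$, respectively. Here we pad $N$ to a multiple of $k$. In case (1), Theorem 8 gives $\mathrm{FPT}=\mathrm{W[P]}$.

For the converse, consider the algorithm of Theorem 4(2). Fix a component $G'$, a vector $d'$ and a threshold. By Proposition 14(1), we can build a circuit of size $(\delta L)^{O(1)}$ that takes the values of $X\cap V(G')$ as inputs and tests whether they extend to an assignment with contribution $d'$ that meets the threshold. This circuit has $O(k\delta)$ inputs, and at most $k\delta$ inputs if the weights are non-negative.

Binary search and self-reduction give all values $\mathrm{OPT}(G',d')$ and corresponding assignments with $(\delta L)^{O(1)}$ satisfiability tests. Proposition 14(2) then solves the instance. Factors $\delta^{O(1)}$ are absorbed into the exponential term. This proves (2), and together with Theorem 8 it proves (1). ∎

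## 7 Conclusion

One extra row forces an exponential dependence on the largest subdeterminant, unless $\mathrm{FPT}=\mathrm{W[P]}$. Since Problem 1 is a special case of (IP), the same bound applies to any algorithm for totally $\Delta$-modular IPs in general. For partially ordered knapsack with a fixed number of budgets, a single-exponential dependence is achievable, and for non-negative weights its base is tied to that of circuit satisfiability.

Two gaps remain for Problem 1. For general integer variables, our upper bound exceeds the lower bound by a logarithmic factor in the exponent. Moreover, our results do not decide whether the factor $n^{O(\log^2\Delta)}$ can be replaced by a function of $\Delta$ times a fixed polynomial. That factor comes only from the stable set problem in Theorem 6. We also do not know whether negative weights change the optimal base of the exponential in Problem 2.
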